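\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\vP}{\vec{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}

\title{node2vec random walks one degree away from regularity:\\ rigidity, universality \& phase diagrams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The node2vec random walk weighs backtracking moves, moves inside triangles and all other moves by three parameters $\alpha,\beta,\gamma>0$. We ask how its long-run behavior on one fixed graph can depend on these parameters, and show that the answer is decided by the set of allowed degrees. If at most one degree larger than two occurs, the stationary distribution is explicit and moves along a line segment, and the walk has the same recurrence type as the simple random walk. As soon as two degrees $3\le a<b$ are allowed, the only remaining constraints are those at $\beta=\gamma$. On finite graphs, the stationary masses of sets of nodes approximate every continuous family of probability vectors that is constant on $\{\beta=\gamma\}$. On infinite graphs, every sufficiently small positive continuous function on a compact set of parameters with $\beta\neq\gamma$ is exactly the stationary mass of a node. We also determine all possible partitions of the parameter space into a transient, a null recurrent and a positive recurrent phase. The mechanism is that a triangle with unequal degrees acts as an amplifier. Series and parallel composition of amplifiers produces an algebra of functions, to which the Stone--Weierstrass theorem applies.
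\end{abstract}

\section{Introduction: tunable walks, triangles and degrees}

Many algorithms on networks are driven by a random walk with tunable parameters. The graph is given, the parameters are chosen by the user, and the choice is guided by an intuition for what each parameter does. Such an intuition concerns single steps, whereas the output often reflects long-run quantities such as the stationary distribution. It is therefore natural to ask which kinds of dependence on the parameters a given rule can produce.

We study this question for the \emph{node2vec random walk} of Grover and Leskovec~\cite{GL}. This second-order walk gives weight $\alpha$ to the step back, weight $\beta$ to each step to a neighbor of the previous node, and weight $\gamma$ to each other step. A large $\beta$ is meant to keep the walk local, and a large $\gamma$ to make it explore.

In the cases solved so far, the dependence on the parameters is simple. For $\beta=\gamma$ the stationary distribution is proportional to the degree~\cite{MM}, and Hermon~\cite{Her} showed that closely related walks on graphs of bounded degree have the same type as the simple random walk (SRW). Schroeder and Stegehuis~\cite{SS} found the stationary distribution on household models and on a triangle with pendant edges. Avena, Bet, Schroeder and Stegehuis~\cite{ABSS} proved that on a regular graph it is a ratio of linear functions of $(\alpha,\beta,\gamma)$. They characterized regularity by a weighted Eulerianity condition, introduced a directed detailed balance condition for the walk, and observed that the latter also holds on one irregular graph with four nodes.

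The goal of this article is to find how far this simplicity extends beyond regular graphs, and to describe what can happen past that point. We are not aware of earlier work on this question for node2vec. The closest result in spirit is due to Bressan and Peserico~\cite{BP}: on suitable directed graphs, the top $k$ nodes of PageRank appear in all $k!$ orders as the damping factor varies. The question also resembles the one behind Bernoulli factories~\cite{KO,MP}, where a fixed device must produce a prescribed function of an unknown parameter. We borrow the picture of amplifiers composed in series and in parallel from the electrical theory of non-reversible chains of Bal\'azs and Folly~\cite{BF}. There, the factor of an amplifier is a number that can be prescribed. Here it has to be manufactured from an unweighted graph, for all parameters at once.

\paragraph{Main contributions and organization}
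Section~\ref{sec:model} defines the walk and the \emph{gain} of a finite piece of graph. The results are stated in Section~\ref{sec:results}. Theorem~\ref{thm:rigid} solves the model when only one degree larger than two occurs. Theorem~\ref{thm:gain}, the core of the paper, shows that with two such degrees the gain is essentially an arbitrary function of the parameters. From it we obtain the possible stationary distributions (Theorem~\ref{thm:stat}) and the possible phase diagrams (Theorem~\ref{thm:phase}). Section~\ref{sec:examples} contains examples, one of which shows that the recurrence criterion of~\cite{ABSS} needs an additional hypothesis. The proofs are in Sections~\ref{sec:univ} and~\ref{sec:rec}.

\section{The model and its two-port representation}\label{sec:model}

All graphs $G=(V,E)$ are simple, connected and locally finite, with at least one edge. We write $d_v$ for the degree of a node $v$, and $t_e$ for the number of triangles containing an edge $e$. An \emph{$\{a,b\}$-graph} is a graph with all degrees in $\{a,b\}$, and similarly for other sets of degrees.

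\begin{definition}[node2vec random walk]
For neighbors $u,w$ of $v$, let $\lambda(u,v,w)$ be $\alpha$ if $w=u$, $\beta$ if $w$ is adjacent to $u$, and $\gamma$ otherwise. Given its past, with $(X_{n-1},X_n)=(u,v)$, the node2vec random walk moves to a neighbor $w$ of $v$ with probability proportional to $\lambda(u,v,w)$.
\end{definition}

As in~\cite{GL}, all parameters are positive. We normalize $\gamma=1$ and write
\[
\theta=(\alpha,\beta)\in\Theta:=(0,\infty)^2,\qquad L:=\{\theta\in\Theta:\beta=1\}.
\]
On the line $L$ the walk does not notice triangles.

\paragraph{Edge representation}
The pairs $(X_{n-1},X_n)$ form an irreducible Markov chain on the directed edges, with kernel
\begin{equation}
\vP((u,v),(v,w))=\frac{\lambda(u,v,w)}{z(d_v,t_{uv})},\qquad z(d,t):=\alpha+d-1+(\beta-1)t .
\end{equation}
Transience, null recurrence and positive recurrence refer to this chain. Given a measure on directed edges, the \emph{mass} of a node is the measure of the edges pointing to it. In the positive recurrent case, $\pi_\theta(v)$ is the mass of $v$ under the invariant probability measure.

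A positive function $\mu$ on $E$ is \emph{balancing} if for every node $v$ there is $c_v$ such that $\mu(e)=c_v\,z(d_v,t_e)$ for all edges $e$ at $v$. In that case
\begin{equation}\label{eq:EDB}
\mu(uv)\vP((u,v),(v,w))=c_v\lambda(u,v,w)=\mu(vw)\vP((w,v),(v,u)).
\end{equation}
This is the edge directed detailed balance of~\cite[Definition~3.5]{ABSS}. Summing over $u$ shows that $\mu$, assigned to both directions of each edge, is invariant. The function $\mu\equiv1$ is balancing if $\theta\in L$, and also if $G$ has no triangles.

\paragraph{Two-port representation}
A \emph{piece} is a finite connected graph, possibly a single node, with some dangling half-edges called \emph{ports}. Ports count towards degrees and are treated as edges that lie in no triangle. A walk that enters through a port moves by the node2vec rule until it leaves through a port, which happens almost surely.

We assemble pieces by joining pairs of ports into edges. In all our assemblies, the multigraph formed by the pieces and the joining edges has no cycle of length at most three. The result is then simple, and no joining edge lies in a triangle. Hence the walk behaves inside each piece as if that piece were alone.

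A \emph{two-port} $H$ is a piece with exactly two ports, called left and right. Let $\tau_+(H)$ be the probability that a walk entering on the left leaves on the right, and let $\tau_-(H)$ be the probability of the opposite crossing. Both are continuous functions $\Theta\to(0,1)$. The \emph{gain} and the \emph{resistance} of $H$ are
\[
g(H):=\frac{\tau_+(H)}{\tau_-(H)},\qquad r(H):=\frac1{\tau_+(H)}-1 .
\]
Let $H^*$ be $H$ with its ports exchanged. Let $HH'$ be obtained by joining the right port of $H$ to the left port of $H'$, and let $H^n$ consist of $n$ copies of $H$ in series. Summing over the number of bounces at the joining edge gives
\[
\tau_\pm(HH')=\frac{\tau_\pm(H)\,\tau_\pm(H')}{1-(1-\tau_-(H))(1-\tau_+(H'))}.
\]
Consequently,
\begin{equation}\label{eq:series}
g(HH')=g(H)g(H'),\qquad g(H^*)=\frac1{g(H)},\qquad r(HH')=r(H)+\frac{r(H')}{g(H)}.
\end{equation}
An infinite series $H_1H_2\cdots$ is called a \emph{ray}. Its \emph{escape probability}, the probability that an entering walk never leaves it, is
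\begin{equation}\label{eq:escape}
\lim_{n\to\infty}\tau_+(H_1\cdots H_n)=\Big(1+\sum_{n\ge1}\frac{r(H_n)}{g(H_1)\cdots g(H_{n-1})}\Big)^{-1}.
\end{equation}

Finally, suppose that $H$ has a balancing function $\mu$, defined also on its ports. By~\eqref{eq:EDB}, the probability of a crossing $e_0,e_1,\dots,e_n$ divided by that of its reversal is $\prod_i\mu(e_i)/\mu(e_{i-1})$. Therefore
\begin{equation}\label{eq:balgain}
g(H)=\mu(\text{right port})/\mu(\text{left port}).
\end{equation}
In particular, every gain equals $1$ on $L$, and a triangle-free two-port has gain $1$ everywhere.

\section{Main results}\label{sec:results}

Our first result extends the formula for regular graphs in~\cite[Theorem~3.6]{ABSS}. Let $\Delta_v$ be the number of triangles at $v$, and $\Delta$ the total number of triangles.

\begin{theorem}[Rigidity with one large degree]\label{thm:rigid}
Let $d\ge3$ and let $G$ be a $\{1,2,d\}$-graph. Then $\mu(e)=z(d,t_e)$ is balancing for every $\theta$. If $G$ is finite, then
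\begin{equation}\label{eq:rigid}
\pi_\theta(v)=\frac{d_v+2x\Delta_v}{2|E|+6x\Delta},\qquad x:=\frac{\beta-1}{\alpha+d-1}.
\end{equation}
If $G$ is infinite, the walk is null recurrent for all $\theta$ when the SRW is recurrent, and transient for all $\theta$ otherwise.
\end{theorem}

On these graphs $\pi_\theta$ stays on a line segment, and there are no phase transitions. Every set of degrees not covered by Theorem~\ref{thm:rigid} contains two integers
\[
3\le a<b,
\]
and we fix such a pair for the rest of the paper. The next theorem says that the identity $g=1$ on $L$ is the only property of gains that survives uniform limits.

\begin{theorem}[Universality of gains]\label{thm:gain}
Let $K\subset\Theta$ be compact. A continuous function $f:K\to(0,\infty)$ is a uniform limit of gains of two-ports with degrees in $\{a,b\}$ if and only if $f=1$ on $K\cap L$.
\end{theorem}

Gains control ratios of stationary masses, which leads to the answer to our question.

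\begin{theorem}[Universality of the stationary distribution]\label{thm:stat}
Let $k\ge2$.
\begin{enumerate}
\item[$(i)$] Let $F=(F_1,\dots,F_k)$ be a continuous map from $\Theta$ to the probability vectors. If $F$ is constant on $L$, there are finite $\{a,b\}$-graphs $G_n$, with node partitions $V_{n,1},\dots,V_{n,k}$, such that
\[
\pi^{G_n}_\theta(V_{n,i})\longrightarrow F_i(\theta)\qquad\text{locally uniformly on }\Theta,\quad 1\le i\le k.
\]
If $F$ is not constant on $L$, no such finite graphs exist, whatever their degrees.
\item[$(ii)$] Let $f_1,\dots,f_k:\Theta\to(0,\infty)$ be continuous and equal to $1$ on $L$. Let $K\subset\Theta$ be compact and $\eps,R>0$. There is a finite $\{a,b\}$-graph with nodes $v_1,\dots,v_k$, whose rooted balls of radius $R$ are isomorphic and triangle-free, such that
\[
\Big|\frac{\pi_\theta(v_i)}{\pi_\theta(v_j)}-\frac{f_i(\theta)}{f_j(\theta)}\Big|<\eps\qquad\text{for all }\theta\in K\text{ and all }i,j.
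\]
\item[$(iii)$] For every compact $K\subset\Theta\setminus L$ there is $c>0$ with the following property. For every continuous $f:K\to(0,c]$ there are an infinite $\{a,b\}$-graph and a node $o$ such that, for all $\theta\in K$, the walk is positive recurrent and $\pi_\theta(o)=f(\theta)$.
\end{enumerate}
\end{theorem}

\begin{remark}
In $(i)$ and $(ii)$, the proof makes the proportion of nodes that have degree $b$ or lie in a triangle arbitrarily small. It gives no bound on the size of the graphs.
\end{remark}

For an infinite graph $G$, let $\cT(G)$ and $\cP(G)$ be the sets of $\theta$ for which the walk is transient and positive recurrent, respectively. Recall that an $F_\sigma$ set is a countable union of closed sets.

\begin{theorem}[All phase diagrams]\label{thm:phase}
For $\cT,\cP\subset\Theta$ the following are equivalent.
\begin{enumerate}
\item[$(i)$] $(\cT,\cP)=(\cT(G),\cP(G))$ for some infinite graph $G$.
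\item[$(ii)$] $(\cT,\cP)=(\cT(G),\cP(G))$ for some infinite $\{a,b\}$-graph $G$.
\item[$(iii)$] $\cT$ and $\cP$ are disjoint $F_\sigma$ sets, $\cP\cap L=\emptyset$, and $\cT\cap L$ is either $\emptyset$ or $L$.
\end{enumerate}
\end{theorem}

In particular, node2vec has no phase transition on any graph of maximum degree three, while every phase diagram that occurs at all occurs with maximum degree four.

\section{Discussion and examples}\label{sec:examples}

We begin with an irregular graph on the rigid side of the dichotomy.

\begin{example}[A clique with a missing edge]
Directed detailed balance on the $4$-clique with one edge removed was checked by hand in~\cite[Example~4.4]{ABSS}. This is a $\{2,3\}$-graph, so Theorem~\ref{thm:rigid} explains the observation. The total mass of $\mu$ is $10(\alpha+2)+12(\beta-1)=10\alpha+12\beta+8$, which is the normalizing constant found there.
\end{example}

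The next two examples supply the building blocks of our constructions. They use leaves, which will be removed in Lemma~\ref{lem:leaves}.

\begin{example}[The triangle amplifier]\label{ex:amp}
Let $A$ be a triangle $uvw$ with the left port at $u$ and the right port at $v$, with leaves attached so that $d_u=d_w=a$ and $d_v=b$. Put $\mu=1$ on the sides of the triangle, and $\mu=z(d,0)/z(d,1)$ on all other edges and ports at a corner of degree $d$. These are the weights of~\cite[Theorem~4.2]{SS}. They are balancing, so~\eqref{eq:balgain} gives
\begin{equation}\label{eq:amp}
g(A)=\frac{z(b,0)\,z(a,1)}{z(b,1)\,z(a,0)}=1+\frac{(b-a)(\beta-1)}{(\alpha+a-1)(\alpha+\beta+b-2)}.
\end{equation}
This is strictly increasing in $\beta$, and equals $1$ only on $L$.
\end{example}

\begin{example}[Beads and wires]\label{ex:bead}
The \emph{bead} $B_d$ is one node carrying both ports and $d-2$ leaves. An entering walk crosses at once with probability $1/z(d,0)$. It steps to a leaf with probability $(d-2)/z(d,0)$, and then both exits are equally likely. Hence $\tau_\pm(B_d)=d/(2z(d,0))$, so
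\begin{equation}\label{eq:bead}
g(B_d)=1,\qquad r_d:=r(B_d)=\frac{2\alpha+d-2}{d}.
\end{equation}
The ratio $r_a/r_b$ is a strictly increasing function of $\alpha$ alone.

The \emph{wire} $W$ is the complete bipartite graph $K_{a,a}$ with one edge cut into two ports. It is triangle-free, all its degrees are $a$, and $g(W)=1$.
\end{example}

\begin{example}[Directed detailed balance does not determine the type]\label{ex:counter}
Consider the two-sided chain $\cdots AAA\cdots$. It has bounded degree, and the SRW on it is recurrent. Multiplying the weights of Example~\ref{ex:amp} by $g(A)^n$ on the $n$-th copy gives a balancing function, so~\eqref{eq:EDB} holds. Yet for every $\beta\ne1$, one of the rays $AA\cdots$ and $A^*A^*\cdots$ has positive escape probability by~\eqref{eq:escape}. Thus node2vec is transient.

The criterion~\cite[Theorem~3.10]{ABSS}, which asserts that bounded degree and~\eqref{eq:EDB} force the type of the SRW, therefore does not hold as stated. Its proof compares two networks in~\cite[Lemma~6.1]{ABSS}, and this requires comparable conductances. For positive parameters, the criterion is correct when $\mu$ is bounded away from $0$ and $\infty$, as on regular graphs. This follows from Lemma~\ref{lem:network} below, whose proof does not rely on~\cite{ABSS}.
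\end{example}

\begin{example}[Degrees three and four]
By Theorem~\ref{thm:stat}$(ii)$, two locally indistinguishable nodes of a finite $\{3,4\}$-graph can exchange ranks any prescribed number of times as $\beta$ runs through an arbitrarily short interval. By Theorem~\ref{thm:stat}$(iii)$, the function $\beta\mapsto\pi_{(1,\beta)}(o)$ on an infinite $\{3,4\}$-graph can be continuous and nowhere differentiable on $[2,3]$. By Theorem~\ref{thm:phase}, there is a $\{3,4\}$-graph on which node2vec is transient for rational $\beta$, positive recurrent for algebraic irrational $\beta$, and null recurrent for transcendental $\beta$.
\end{example}

Theorem~\ref{thm:gain} requires a violation of directed detailed balance. Indeed, if a two-port of maximum degree $b$ has a balancing function for all $\theta$, then by~\eqref{eq:balgain} its logarithmic gain lies in the finite-dimensional span of the functions $\log z(d,t)$ with $t<d\le b$. We leave this space by placing two different amplifiers on a common cycle.

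\section{Proofs of universality}\label{sec:univ}

We first show that amplifiers placed in parallel, each followed by a long string of beads, average their gains.

\begin{lemma}[Parallel composition]\label{lem:parallel}
Let $H_1,H_2$ be two-ports with degrees in $\{1,a,b\}$. Let $d_1,d_2\in\{a,b\}$ and $\ell_1,\ell_2>0$, and put $w_i:=1/(\ell_ir_{d_i})$. There are two-ports $H^{(N)}$ with degrees in $\{1,a,b\}$ such that, locally uniformly on $\Theta$,
\[
g(H^{(N)})\longrightarrow\frac{w_1g(H_1)+w_2g(H_2)}{w_1+w_2}.
\]
\end{lemma}

\begin{proof}
A \emph{junction} is one node carrying three ports, numbered $0,1,2$, and $a-3$ leaves. By symmetry, a walk entering through one port leaves through each of the other two with the same probability $s=s(\theta)>0$, which is continuous in $\theta$.

Take two junctions $J,J'$. For $i=1,2$, connect port $i$ of $J$ to port $i$ of $J'$ by the branch $H_iB_{d_i}^{\lceil N\ell_i\rceil}$. This defines $H^{(N)}$, whose left and right ports are the ports $0$ of $J$ and $J'$. Let $\eps_i^\pm$ be the crossing probabilities of branch $i$. By~\eqref{eq:series},
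\[
\frac1{\eps_i^+}=1+r(H_i)+\frac{\lceil N\ell_i\rceil r_{d_i}}{g(H_i)},\qquad \eps_i^-=\frac{\eps_i^+}{g(H_i)}.
\]
Thus $N\eps_i^+\to w_ig(H_i)$ and $N\eps_i^-\to w_i$. All limits in this proof are locally uniform.

Consider the probability of leaving $H^{(N)}$ on the right. Call it $x_i$ for a walk passing from $J$ into branch $i$, $y_i$ for a walk passing from branch $i$ into $J$, and $y_i'$ for a walk passing from branch $i$ into $J'$. The Markov property gives
\[
\tau_+(H^{(N)})=s(x_1+x_2),\qquad y_1+y_2=(1-s)(x_1+x_2),\qquad x_i=y_i+\eps_i^+(y_i'-y_i).
\]
Hence
\[
\tau_+(H^{(N)})=\sum_{i=1}^2(x_i-y_i)=\sum_{i=1}^2\eps_i^+(y_i'-y_i).
\]
Each time the walk enters $J$ from a branch, it leaves $H^{(N)}$ on the left with probability $s$. So the probability that it crosses a branch before leaving is at most $\max_j\eps_j^+/s$, and $y_i\to0$. In the same way, $1-y_i'\le\max_j\eps_j^-/s\to0$. It follows that $N\tau_+(H^{(N)})\to w_1g(H_1)+w_2g(H_2)$. Exchanging left and right gives $N\tau_-(H^{(N)})\to w_1+w_2$.
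\end{proof}

\begin{lemma}[Removing leaves]\label{lem:leaves}
The gain of a two-port $H$ with degrees in $\{1,a,b\}$ is a locally uniform limit of gains of two-ports with degrees in $\{a,b\}$.
\end{lemma}

\begin{proof}
The edge to a leaf lies in no triangle, and the leaf sends the walk back along it. Delete the leaves and keep their edges as extra ports.

Suppose that some $d\in\{a,b\}$ is odd. Remove $(d-1)/2$ disjoint edges from the complete graph on $d+1$ nodes, join their endpoints to a new node, and give that node one port. All degrees of this piece are $d$, and it almost surely returns an entering walk through its only port. Attaching a copy to each extra port leaves $\tau_\pm$ unchanged.

If $a$ and $b$ are even, then $H$ has an even number of leaves, because its degree sum is even. Pair the extra ports and connect each pair by $W^N$, where $N\ge3$. A walk entering $W^N$ from either side is sent back except with probability $1/(1+Nr(W))$. Couple the new walk with the walk in $H$ until the first such exception. This shows that $\tau_\pm$ change by at most $1/(1+Nr(W))$ times the expected number of visits to leaves in $H$. That expectation is finite and continuous in $\theta$, so we can let $N\to\infty$.
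\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gain}]
Necessity follows from~\eqref{eq:balgain}. Let $\Gamma$ be the set of strictly positive functions in $C(K)$ that are uniform limits of gains of two-ports with degrees in $\{1,a,b\}$. By Lemma~\ref{lem:leaves}, it suffices to show that $f\in\Gamma$.

By~\eqref{eq:series}, $\Gamma$ is a group under multiplication. By Lemma~\ref{lem:parallel} with $d_1=d_2$, it is convex. Let $\cA$ be the closure in $C(K)$ of the convex cone
\[
\{s(g-1):s\ge0,\ g\in\Gamma\}.
\]

\textit{Step (i): $\cA$ is an algebra.} For $g\in\Gamma$ and $0<\eps<1$, the function $g_\eps:=1+\eps(g-1)$ lies in $\Gamma$, and so does $1/g_\eps$. As $\eps\to0$, we have $(1/g_\eps-1)/\eps\to-(g-1)$ uniformly. Hence the closed convex cone $\cA$ is a linear space. It is closed under products because
\[
(g-1)(g'-1)=(gg'-1)-(g-1)-(g'-1).
\]

\textit{Step (ii): $e^h\in\Gamma$ for every $h\in\cA$.} If $h=s(g-1)$ with $g\in\Gamma$ and $s\geq0$, then $1+h/n\in\Gamma$ for $n\ge s$ by convexity. So $e^h=\lim_n(1+h/n)^n\in\Gamma$. The general case follows by taking uniform limits.

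\textit{Step (iii): $\cA$ contains every continuous function vanishing on $K\cap L$.} These functions form the algebra $C_0(K\setminus L)$, and $\cA$ is a closed subalgebra of it. By the Stone--Weierstrass theorem for locally compact spaces, the two coincide if $\cA$ separates the points of $K\setminus L$ and has no common zero there.

Let $h_1:=g(A)-1\in\cA$. By~\eqref{eq:amp}, it has no zero outside $L$. Apply Lemma~\ref{lem:parallel} with $H_1=A$, $H_2=W$, $(d_1,d_2)=(a,b)$ and $\ell_1=\ell_2=1$. This shows that
\[
h_2:=\frac{r_b}{r_a+r_b}\,h_1\in\cA .
\]
Outside $L$, the ratio $h_2/h_1$ determines $\alpha$ by Example~\ref{ex:bead}. Given $\alpha$, the value of $h_1$ determines $\beta$ by~\eqref{eq:amp}. Thus $h_1$ and $h_2$ separate points.

By Step (iii), $\log f\in\cA$, and by Step (ii), $f\in\Gamma$.
\end{proof}

To pass from gains to invariant measures we need one more quantity. Let $H$ be a two-port. For a directed edge $e$ pointing to a node of $H$, including the two inward ports, let $\nu_+(e)$ and $\nu_-(e)$ be the expected numbers of traversals of $e$ by a walk entering on the left and on the right, respectively. Put
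\[
\nu_H:=\nu_++g(H)\nu_-,\qquad M(H):=\sum_e\nu_H(e)\ge1 .
\]
The function $M(H)$ is continuous in $\theta$. Since the walk leaves $H$ almost surely, $\nu_H$ is the unique solution of the invariance equations inside $H$ with inflow $1$ on the left and $g=g(H)$ on the right. Its outflows on the left and on the right are
\begin{equation}\label{eq:outflow}
(1-\tau_+)+g\tau_-=1\qquad\text{and}\qquad\tau_++g(1-\tau_-)=g,
\end{equation}
so outflow equals inflow at each port. Uniqueness gives $\nu_W\equiv1$ and
\begin{equation}\label{eq:mass}
M(HH')=M(H)+g(H)M(H'),\qquad M(H^*)=\frac{M(H)}{g(H)},\qquad M(W)=2a^2 .
\end{equation}

\begin{lemma}[Levels]\label{lem:levels}
Let $G$ be assembled from two-ports and triangle-free pieces. Suppose that each joining edge has a positive \emph{level}, that the right level of each two-port is its gain times its left level, and that all ports of a triangle-free piece have the same level. Then $G$ has an invariant measure that equals $m\nu_H$ on each two-port $H$ with left level $m$, and equals $m$ on each triangle-free piece with level $m$. The walk is positive recurrent if and only if this measure is finite.
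\end{lemma}

\begin{proof}
The invariance equations hold inside each piece. They hold on the joining edges because outflow and inflow both equal the level at every port. This is~\eqref{eq:outflow} for two-ports, and follows from~\eqref{eq:EDB} for triangle-free pieces. The last claim holds for any nonzero invariant measure of an irreducible chain.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stat}]
$(ii)$ By Theorem~\ref{thm:gain}, choose two-ports $H_1,\dots,H_{k-1}$ with degrees in $\{a,b\}$ such that each $m_i:=\prod_{j<i}g(H_j)$ is as close as we wish to $f_i/f_1$ on $K$. Put $H_k:=(H_1\cdots H_{k-1})^*$. Close the series
\[
W^{n_1}H_1\,W^{n_2}H_2\cdots W^{n_k}H_k
\]
into a ring. The product of all gains is exactly $1$, so Lemma~\ref{lem:levels} applies, with level $m_i$ along $W^{n_i}$. Each node of $W^{n_i}$ has mass $am_i$. Take all $n_i$ large, fix a node of $W$, and let $v_i$ be its copy in the middle of $W^{n_i}$.

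$(i)$ On $L$ we have $\pi_\theta(v)=d_v/(2|E|)$ for every finite graph, which proves necessity. For sufficiency, it is enough to approximate $F$ on a given compact set $K$. Replacing $F_i$ by $(1-\eps)F_i+\eps/k$, we may assume that $F_i>0$. Let $p_i$ be the value of $F_i$ on $L$. Use the ring above with $f_i=F_i/p_i$ and $n_i=\lceil Np_i\rceil$. The node set $V_i$ of $W^{n_i}H_i$ has mass $m_i(2a^2n_i+M(H_i))$. Hence, uniformly on $K$,
\[
\pi_\theta(V_i)\longrightarrow\frac{p_im_i}{\sum_jp_jm_j}\qquad\text{as }N\to\infty .
\]
The limit is as close as we wish to $p_if_i/\sum_jp_jf_j=F_i$.

$(iii)$ Here all two-ports have degrees in $\{a,b\}$, and all inequalities are on $K$. As $K\cap L=\emptyset$, Theorem~\ref{thm:gain} applies to every positive continuous function on $K$.

We first show that any gain can be realized with controlled mass. Fix a two-port $D$ with $g(D)\le1/2$, and let $C:=1+2\max_KM(D)$. By~\eqref{eq:mass}, $M(D^j)\le C-1$ for all $j$. For any two-port $H$, the two-port $U:=D^jH(D^j)^*$ has the same gain as $H$, and for large $j$,
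\begin{equation}\label{eq:cheap}
M(U)=M(D^j)(1+g(H))+g(D)^jM(H)\le C(1+g(U)).
\end{equation}

Fix $N$ with $w:=2a^2N\ge18C$. Put $c:=a/(4a^2+w/2)$ and $\Phi:=a/(2f)$, so that $\Phi\ge2a^2+w/4$. We construct two-ports $Z_n$, each extending the previous one to the right, such that $m_n:=g(Z_n)$ and $\rho_n:=\Phi-M(Z_n)$ satisfy
\begin{equation}\label{eq:induct}
0<m_n\le4\rho_n/w .
\end{equation}
This holds for $Z_0:=W$. Given $Z_n$, choose $U$ satisfying the bound~\eqref{eq:cheap} and
\[
\frac{\rho_n}{4w}\le m_ng(U)\le\frac{\rho_n}{2w},
\]
and set $Z_{n+1}:=Z_nUW^N$. Then $m_{n+1}=m_ng(U)$. The added mass $m_nM(U)+wm_{n+1}$ is at least $\rho_n/4$, and at most
\[
C(m_n+m_{n+1})+\frac{\rho_n}2\le\frac{9C}{2w}\rho_n+\frac{\rho_n}2\le\frac34\rho_n .
\]
Thus $\rho_n/4\le\rho_{n+1}\le3\rho_n/4$ and $m_{n+1}\le2\rho_{n+1}/w$, so~\eqref{eq:induct} persists.

Since $\rho_n\to0$, the resulting ray has total mass exactly $\Phi$ when its port has level $1$. Join two copies of it at their ports. By Lemma~\ref{lem:levels} the walk is positive recurrent, and a node $o$ of $Z_0$ has $\pi_\theta(o)=a/(2\Phi)=f$.
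\end{proof}

\section{Proofs of rigidity and of the phase diagrams}\label{sec:rec}

We use the Dirichlet and Thomson principles~\cite[Chapter~2]{LP}. They state that the effective conductance between a node and a set is the minimal energy of a function equal to $1$ at the node and $0$ on the set, and that its inverse is the minimal energy of a unit flow between them. The following auxiliary lemma is in the spirit of~\cite[Theorem~3]{Her}.

\begin{lemma}[Comparison with a network]\label{lem:network}
Let $G$ be infinite and let $\mu$ be balancing. Then node2vec is recurrent if and only if the electrical network with conductances $\mu$ is recurrent.
\end{lemma}

\begin{proof}
For a function $x$ on the neighbors of $v$, put $\|x\|_v^2:=\sum_{u\sim v}\mu(uv)x(u)^2$, and let $\Pi_vx$ be its mean with respect to these weights. By~\eqref{eq:EDB}, the stochastic matrix $S_v(u,w):=\vP((u,v),(v,w))$ is self-adjoint. In particular, it preserves means.

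Let $\kappa:=\min(\alpha,\beta,1)/\max(\alpha,\beta,1)$ and $\delta:=\kappa^2$. The entries of $S_v$ are at least $\kappa/d_v$, and those of $\Pi_v$ are at most $1/(\kappa d_v)$. So $S_v-\delta\Pi_v$ is self-adjoint, with nonnegative entries and row sums $1-\delta$. Therefore
\begin{equation}\label{eq:contract}
\|S_vx\|_v\le(1-\delta)\|x\|_v\qquad\text{whenever }\Pi_vx=0 .
\end{equation}

Fix a node $o$ and a finite set of nodes $\Lambda\ni o$. Let $h(u,v)$ be the probability that $X_1,X_2,\dots$ visits $o$ before $\Lambda^c$, given $(X_0,X_1)=(u,v)$. Put $x_v:=h(v,\cdot)$, $y_v:=h(\cdot,v)$ and $\varphi(v):=\Pi_vy_v$. Then $y_o=1$, $y_v=0$ for $v\notin\Lambda$, and $y_v=S_vx_v$ for all other $v$. Define
\[
\cC:=\sum_{u\sim o}\mu(ou)(1-h(o,u)),\qquad Q:=\sum_v\|x_v-\varphi(v)\|_v^2 .
\]
Only finitely many terms are nonzero. By~\eqref{eq:contract}, we have $\|y_v-\varphi(v)\|_v\le\|x_v-\varphi(v)\|_v$ for every $v$, and
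\begin{align*}
\|x_v\|_v^2-\|y_v\|_v^2&\ge\delta\|x_v-\varphi(v)\|_v^2\qquad(v\ne o),\\
\|x_o\|_o^2-\|y_o\|_o^2&=\|x_o-1\|_o^2-2\cC .
\end{align*}
The left-hand sides sum to zero, because each directed edge has one tail and one head. Hence $Q\le2\cC/\delta$.

Let $\cC_{\rm eff}$ be the effective conductance between $o$ and $\Lambda^c$. Write
\[
\varphi(u)-\varphi(v)=(\varphi(u)-x_u(v))+(y_v(u)-\varphi(v)).
\]
Squaring and summing over directed edges shows that $\sum_{uv\in E}\mu(uv)(\varphi(u)-\varphi(v))^2\le2Q$. By the Dirichlet principle, $\cC_{\rm eff}\le4\cC/\delta$.

Next, $I(v,u):=\mu(uv)(h(u,v)-h(v,u))$ is antisymmetric. Its divergence is $\cC$ at $o$, and zero on $\Lambda\setminus\{o\}$ since $S_v$ preserves means. Its energy is $\frac12\sum_v\|x_v-y_v\|_v^2\le2Q$. By the Thomson principle, $\cC^2/\cC_{\rm eff}\le4\cC/\delta$. Altogether,
\[
\frac\delta4\,\cC_{\rm eff}\le\cC\le\frac4\delta\,\cC_{\rm eff}.
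\]
Let $\Lambda\uparrow V$. Then $\cC_{\rm eff}\to0$ exactly when the network is recurrent. Also, $\cC\to0$ exactly when the walk returns to $o$ almost surely from every edge $(o,u)$, that is, when it is recurrent.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
At a node of degree $d$, the balancing condition holds with $c_v=1$. At a node of degree one it is empty. At a node of degree two, both edges lie in the same number of triangles, so it holds as well. Formula~\eqref{eq:rigid} follows from $\sum_{u\sim v}t_{uv}=2\Delta_v$ and $\sum_v\Delta_v=3\Delta$.

If $G$ is infinite, then $\mu$ lies between two positive constants. So $\mu$ is an infinite invariant measure, and the network with conductances $\mu$ has the type of the SRW. Now apply Lemma~\ref{lem:network}.
\end{proof}

The last ingredient is an elementary fact, in the spirit of the classical description of convergence sets by Hahn and Sierpi\'nski.

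\begin{lemma}\label{lem:signs}
Let $\cT,\cP\subset\Theta$ be disjoint $F_\sigma$ sets. There are continuous functions $\phi_k:\Theta\to[-1,1]$ such that $\phi_k(\theta)$ is eventually $1$ for $\theta\in\cT$, is eventually $-1$ for $\theta\in\cP$, and takes both values infinitely often for every other $\theta$.
\end{lemma}

\begin{proof}
Write $\cT$ and $\cP$ as increasing unions of compact sets $\cT_n$ and $\cP_n$. Choose continuous $\psi_n:\Theta\to[-1,1]$ equal to $1$ on $\cT_n$ and to $-1$ on $\cP_n$. Let $s_n(\theta):=\min\{1,\operatorname{dist}(\theta,\cT_n\cup\cP_n)\}$. For $j\ge1$, let $\chi_j:[0,1]\to[0,1]$ be continuous, equal to $1$ on $[2^{-j},2^{1-j}]$, and zero outside $(2^{-j-1},2^{2-j})$. List the functions $\chi_j\circ s_n$, once for each pair $(j,n)$, as $\eta_1,\eta_2,\dots$

If $\theta\in\cT\cup\cP$, then $s_n(\theta)=0$ for large $n$, and each remaining $n$ contributes finitely many nonzero values. So $\eta_k(\theta)=0$ eventually. Otherwise $s_n(\theta)>0$ for all $n$, and $\eta_k(\theta)=1$ infinitely often. Take $\phi_{2k-1}:=(1-\eta_k)\psi_k+\eta_k$ and $\phi_{2k}:=(1-\eta_k)\psi_k-\eta_k$.
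\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:phase}]
Clearly $(ii)$ implies $(i)$. Assume $(i)$, and fix a directed edge $e$ with return time $\sigma$. The sets $\cT$ and $\cP$ are the sets where $\sum_n\vP^n(e,e)$ and $\sum_n\mathbb P_e(\sigma>n)$, respectively, are finite. Both are sums of nonnegative continuous functions of $\theta$, so their sublevel sets are closed. Thus $\cT$ and $\cP$ are $F_\sigma$. On $L$ the function $\mu\equiv1$ is balancing. It is an infinite invariant measure, so $\cP\cap L=\emptyset$. By Lemma~\ref{lem:network}, the walk has the type of the SRW at every point of $L$. This proves $(iii)$.

Now assume $(iii)$. Let $\Theta_1\subset\Theta_2\subset\cdots$ be compact sets with union $\Theta\setminus L$. All pieces below have degrees in $\{a,b\}$. Masses are those of Lemma~\ref{lem:levels}, with level $1$ at the initial port.

\textit{Step (i): a ray.} Apply Lemma~\ref{lem:signs} to $\cT\setminus L$ and $\cP$. By Theorem~\ref{thm:gain}, choose two-ports $H_k$ such that $u_k:=\log g(H_k)$ satisfies $|u_k-2\phi_k|\le1$ on $\Theta_k$. At each point of $\cT\setminus L$ we then have $u_k\ge1$ eventually, and at each point of $\cP$ we have $u_k\le-1$ eventually. At every other point, including those of $L$, each of $u_k\ge0$ and $u_k\le0$ holds infinitely often.

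Let $C_k$ bound $r$ and $M$ on $\Theta_k$ for both $H_{k+1}$ and $H_k^*$. Choose increasing positive integers $n_k$ with $C_ke^{-n_k}\le2^{-k}$. Consider the ray
\[
H_1^{n_1}\Sigma_1\Sigma_2\cdots,\qquad\Sigma_k:=H_{k+1}^{n_{k+1}}(H_k^*)^{n_k}.
\]
Each stage $\Sigma_k$ installs a new gain before cancelling the previous one. The logarithms of the left levels of its constituent two-ports are
\begin{equation}\label{eq:loglevels}
n_ku_k+iu_{k+1}\quad(0\le i<n_{k+1}),\qquad n_{k+1}u_{k+1}+iu_k\quad(1\le i\le n_k).
\end{equation}

If $\theta\in\cT\setminus L$ and $k$ is large, the numbers~\eqref{eq:loglevels} are at least $n_k+i$. Then $\Sigma_k$ contributes at most $2C_k\sum_{i\ge0}e^{-n_k-i}\le2^{2-k}$ to the series in~\eqref{eq:escape}. So the escape probability is positive.

If $\theta\in\cP$ and $k$ is large, the numbers~\eqref{eq:loglevels} are at most $-n_k-i$. Then $\Sigma_k$ has mass at most $2^{2-k}$, and the ray has finite mass.

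For every other $\theta$, the level $e^{n_ku_k}$ at the start of $\Sigma_k$ is infinitely often at least $1$, and infinitely often at most $1$. All our two-ports have $M\ge1$. By considering a backtrack at the first node, they also have $r\ge1-\tau_+\ge\alpha/(b\max(\alpha,\beta,1))$. Hence the ray has infinite mass and escape probability zero.

If $\cT\cap L=\emptyset$, join two copies of the ray at their ports. The walk is recurrent exactly when the escape probability vanishes, and positive recurrent exactly when the mass is finite. This proves $(ii)$ in this case.

\textit{Step (ii): a tree that is transient only on $L$.} Choose two-ports $D_j$ with $g(D_j)\le1/4$ on $\Theta_j$. Let $C_j'$ bound both the number of edges of $D_j$ and $M(D_j)$ on $\Theta_j$. Let $j(n)$ be the largest $j\le n$ with $C'_j\le C_1'+n$, so that $j(n)\to\infty$.

A \emph{hub} is $K_{a,a}$ with two edges cut into four ports. It is triangle-free, and connected because $a\ge3$. Build a tree of pieces whose generation $n\ge1$ consists of $3^{n-1}$ copies of $D_{j(n)}$. Each copy is followed by a hub, whose other three ports lead to generation $n+1$. Only the left port of the first generation remains free.

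For $\theta\notin L$, the levels in generation $n$ are $O(4^{-n})$, so its mass is $O(n(3/4)^n)$. Thus the tree has finite mass. Two copies joined at their ports form a positive recurrent graph, so a walk entering the tree leaves it almost surely.

On the other hand, consider a unit flow that splits equally at each hub and is routed along simple paths. Generation $n$ has $O(n3^n)$ edges, each carrying at most $3^{1-n}$. The energy is finite, so the SRW on any graph containing the tree is transient.

\textit{Step (iii): the case $L\subset\cT$.} Join the ray to the tree. On $L$ the walk is transient by Lemma~\ref{lem:network}. Outside $L$ the tree has finite mass and escape probability zero, so the type is decided by the ray as in Step (i). This proves $(ii)$.
\end{proof}

\end{document}
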